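\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.5in]{geometry}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}:}
\newcommand{\prf}{\medskip\noindent{\it Proof}: }
\begin{document}
\title{On the overestimation of the largest eigenvalue: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of Hayou's theorem that a Gaussian sample covariance matrix overestimates a non-isolated largest eigenvalue with probability tending to 1. The proof gives the full exponential bound, and uses only the Rayleigh quotient and the central limit theorem at a single point.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations from $N_p(\mu,\Sigma)$, with $\Sigma$ positive definite, and let $\bar X$ be their mean. The usual estimator of $\Sigma$ is
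\begin{equation*}
S=\frac1n\sum_{j=1}^n (X_j-\bar X)(X_j-\bar X)^t .
\end{equation*}
It is consistent for fixed $p$, but when $p$ is comparable to $n$ its eigenvalues are typically much more spread out than those of $\Sigma$.

This effect has been studied from several directions. Van der Vaart \cite{vaart} established the bias of the extreme eigenvalues, Muirhead \cite{muirhead} bounded their distribution functions using products of chi-square probabilities, and El Karoui \cite{karoui} obtained Tracy--Widom limits for complex samples under conditions on the spectrum. Hayou \cite[Theorem II]{hayou} showed, without assuming a limiting spectrum, that the probability of failing to overestimate the largest eigenvalue is asymptotically exponentially small in the number of eigenvalues close to it.

Hayou's proof is the only earlier one we know. It quotes Muirhead's inequality and turns the product into an infinite series of logarithms. It then compares each term with a Gaussian probability up to a shift $\epsilon$ (two lemmas), bounds that probability by a Mills ratio inequality (a third lemma), exchanges limits and summation twice, and lets $\epsilon\to0$.

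In this paper we show that these estimates are unnecessary. If the largest eigenvalue is not overestimated, then a number of independent, identically distributed variables all lie below \emph{the same} threshold. The probability of that event is a power of a single number, and the central limit theorem gives the limit of this number. The idea of testing $S$ on the eigenvectors of $\Sigma$ is not ours: it is the classical argument behind Muirhead's inequality (see \cite[Section 9.7]{book}). Hayou also uses a normal approximation. Our contribution is the reduction to one threshold, which removes the three lemmas, the series and the exchanges of limits. No result of \cite{hayou} or \cite{muirhead} is assumed.

Throughout, $q=p/n<1$ is fixed, and $p\to\infty$ along the values for which $n=p/q$ is an integer. The eigenvalues of $\Sigma$ are $\lambda_{1,p}\ge\dots\ge\lambda_{p,p}$, those of $S$ are $l_{1,p}\ge\dots\ge l_{p,p}$, and $F$ is the standard normal distribution function. Sections 2 and 3 contain the whole proof. Sections 4 and 5 treat the smallest eigenvalue and an application, and Section 6 shows that the constant in the exponent must depend on $q$.

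\section{Sample variances along the eigenvectors}

In this section we record two elementary facts. Let $u_1,\dots,u_p$ be orthonormal vectors with $\Sigma u_i=\lambda_{i,p}u_i$. The variables $Z_{ij}=u_i^t(X_j-\mu)/\sqrt{\lambda_{i,p}}$ are jointly Gaussian, centered, uncorrelated and of variance 1, so they are independent $N(0,1)$ variables. Put $\bar Z_i=\frac1n\sum_j Z_{ij}$ and
\begin{equation*}
V_i=\frac{u_i^tSu_i}{\lambda_{i,p}}=\frac1n\sum_{j=1}^n Z_{ij}^2-\bar Z_i^{\,2}.
\end{equation*}
Then $V_1,\dots,V_p$ are independent, with a common law that depends only on $n$. Since $u_i$ is a unit vector,
\begin{equation}\label{ray}
l_{p,p}\le\lambda_{i,p}V_i\le l_{1,p}\qquad(1\le i\le p).
\end{equation}
Since $Z_{1j}^2$ has mean 1 and variance 2, and $\mathbb{E}[\sqrt n\,\bar Z_1^{\,2}]=1/\sqrt n\to0$, the central limit theorem gives
\begin{equation}\label{clt}
\sqrt n\,(V_1-1)\to_d N(0,2).
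\end{equation}

\section{Overestimation of the largest eigenvalue}

We now prove Theorem II of \cite{hayou}, with an explicit constant.

\head{Theorem I (main result)} For any sequence of spectra, let
\begin{equation*}
J_p=\Big\{i\le p:\ \Big|\frac{\lambda_{1,m}}{\lambda_{i,m}}-1\Big|<\frac1{\sqrt m}\ \text{ for all } m\ge p\Big\},\qquad \phi(p)=|J_p|.
\end{equation*}
Then $\phi$ is nondecreasing and, with $c=-\log F(1/\sqrt{2q})>0$,
\begin{equation}\label{main}
\limsup_{p\to\infty}\Pb(l_{1,p}\le\lambda_{1,p})\le e^{-c\lim_{p\to\infty}\phi(p)}.
\end{equation}
In particular, if $\phi(p)\to\infty$, then $\Pb(l_{1,p}\le\lambda_{1,p})\to0$.

\medskip
The reason is that each index in $J_p$ gives $S$ an independent chance, bounded away from zero, of exceeding $\lambda_{1,p}$.

\prf The sets $J_p$ increase with $p$ by definition, so $\phi$ is nondecreasing and has a limit, possibly infinite. If $l_{1,p}\le\lambda_{1,p}$, then (\ref{ray}) gives $V_i\le\lambda_{1,p}/\lambda_{i,p}\le1+1/\sqrt p$ for every $i\in J_p$. By independence,
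\begin{equation}\label{power}
\Pb(l_{1,p}\le\lambda_{1,p})\le\rho_p^{\,\phi(p)},\qquad\text{where }\rho_p=\Pb\big(V_1\le1+1/\sqrt p\,\big).
\end{equation}
Since $p=qn$, (\ref{clt}) gives
\begin{equation*}
\rho_p=\Pb\big(\sqrt n\,(V_1-1)\le1/\sqrt q\,\big)\longrightarrow F\big(1/\sqrt{2q}\,\big)=e^{-c}<1 .
\end{equation*}
Hence $\rho_p^{\,\phi(p)}\to e^{-c\lim\phi(p)}$, whether the limit of $\phi$ is finite or infinite. \qed

\medskip
The same lines give a bound in every dimension and for every threshold, which contains Corollary 1 of \cite{hayou}.

\head{Corollary 1} There is $c'>0$, depending only on $q$, such that for all $p$, all $\Sigma$ and all $x>0$,
\begin{equation*}
\Pb(l_{1,p}\le x)\le e^{-c'N_p(x)},\qquad N_p(x)=\big|\{i\le p:\ x/\lambda_{i,p}\le1+1/\sqrt p\,\}\big|.
\end{equation*}

\prf As in (\ref{power}), the probability is at most $\rho_p^{N_p(x)}$. Each $\rho_p$ is less than 1, because the sample variance of $n\ge2$ independent standard normal variables has unbounded support. The limit of $\rho_p$ is also less than 1. So we may take $c'=-\log\sup_p\rho_p>0$. \qed

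\section{Underestimation of the smallest eigenvalue}

The other half of (\ref{ray}) proves Theorem III of \cite{hayou}, and removes its restriction $\kappa<\sqrt{2/\pi}$.

\head{Theorem II} For any $\kappa>0$, let $\xi(\kappa,p)$ be the number of indices $i\le p$ such that $|\lambda_{m,m}/\lambda_{i,m}-1|<\kappa/\sqrt m$ for all $m\ge p$. Then, with $c_\kappa=-\log F(\kappa/\sqrt{2q})>0$,
\begin{equation*}
\liminf_{p\to\infty}\Pb(l_{p,p}\le\lambda_{p,p})\ge1-e^{-c_\kappa\lim_{p\to\infty}\xi(\kappa,p)}.
\end{equation*}

\prf If $l_{p,p}>\lambda_{p,p}$, then (\ref{ray}) gives $V_i>1-\kappa/\sqrt p$ for each index counted by $\xi(\kappa,p)$. Therefore
\begin{equation*}
\Pb(l_{p,p}>\lambda_{p,p})\le\Pb\big(\sqrt n\,(V_1-1)>-\kappa/\sqrt q\,\big)^{\xi(\kappa,p)}.
\end{equation*}
The base tends to $e^{-c_\kappa}$ by (\ref{clt}), and the exponent is nondecreasing in $p$. \qed

\section{Interpretation of the condition}

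The condition $\phi(p)\to\infty$ says that every fixed index eventually belongs to $J_p$. In this form it is easy to check for the spectra of \cite[Proposition 1]{hayou}.

\head{Proposition 1} Let $\lambda_{i,p}=g(i/p)$, where $g$ is positive, continuous and decreasing on $[0,1]$, and differentiable on $(0,1)$. If $\sqrt x\,g'(x)\to0$ as $x\to0^+$, then $\Pb(l_{1,p}>\lambda_{1,p})\to1$.

\prf Fix $i\ge2$. For $m\ge i$, the mean value theorem gives $t_m\in(1/m,i/m)$ with
\begin{equation*}
\sqrt m\,\Big|\frac{\lambda_{1,m}}{\lambda_{i,m}}-1\Big|=\frac{(i-1)|g'(t_m)|}{\sqrt m\,g(i/m)}\le\frac{(i-1)\sqrt{t_m}\,|g'(t_m)|}{g(i/m)}\longrightarrow0 .
\end{equation*}
Thus $i\in J_p$ for all large $p$. Hence $\phi(p)\to\infty$, and Theorem I applies. \qed

\section{A special case: finitely many eigenvalues near the largest}

The statement in \cite{hayou} fixes $q$ and asserts (\ref{main}) for some $c>0$, and this is what Theorem I proves. The proof in \cite{hayou}, however, ends with the value $c_0=\sqrt{2/\pi}\,e^{-1}/(1+\sqrt5)\approx0.0907$, which does not involve $q$. Our constant exceeds $c_0$ for $q\ge0.3$, but tends to 0 with $q$. The dependence on $q$ is lost in \cite{hayou} when $\sqrt n\,(\lambda_{1,p}/\lambda_{i,p}-1)$ is bounded by 1 for $i\in J_p$, whereas the definition gives only $1/\sqrt q$. The following example, which is not needed for the results above, shows that this dependence cannot be avoided.

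\head{Proposition 2} For every integer $k\ge2$ there are $q\in(0,1)$ and a sequence of spectra such that $\lim\phi(p)=k$ and $\liminf\Pb(l_{1,p}\le\lambda_{1,p})\ge1/3$. Consequently, no single $c>0$ satisfies (\ref{main}) for all $q$ and all spectra.

\prf For $p>k$, take $\Sigma$ diagonal with
\begin{equation*}
\lambda_{1,p}=1,\qquad\lambda_{2,p}=\dots=\lambda_{k,p}=1-\frac1{2\sqrt p},\qquad\lambda_{i,p}=p^{-2}\quad(i>k).
\end{equation*}
Then $\phi(p)=k$. Write $S=Y^tY$ and $Y=(Y_1\ Y_2)$, where $Y_1$ has $k$ columns. Let $A=Y_1^tY_1$ be the upper left $k\times k$ block of $S$, and let $R=\operatorname{tr}(Y_2^tY_2)=\sum_{i>k}S_{ii}$. Since $YY^t=Y_1Y_1^t+Y_2Y_2^t$, we have $l_{1,p}\le\lambda_{\max}(A)+R$. Moreover $\mathbb{E}R\le1/p$, so $\sqrt n\,R\to0$ in probability.

By the central limit theorem in the fixed dimension $k$,
\begin{equation*}
\sqrt n\,(A-I_k)\to_d G-tD,\qquad t=\frac1{2\sqrt q},\quad D=\operatorname{diag}(0,1,\dots,1).
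\end{equation*}
Here $G$ is symmetric, with independent centered Gaussian entries of variance 2 on the diagonal and 1 above it. It follows that
\begin{equation*}
\liminf_{p\to\infty}\Pb(l_{1,p}\le1)\ge\Pb\big(\lambda_{\max}(G-tD)<0\big).
\end{equation*}
If $G_{11}<0$, the Schur complement of this entry in $G-tD$ has the form $B-tI_{k-1}$, where $B$ does not depend on $t$. So $G-tD$ is then negative definite for all large $t$. The right-hand side therefore increases to $\Pb(G_{11}<0)=1/2$ as $t\to\infty$, and any small enough rational $q$ will do. For the last assertion, given $c>0$, choose $k$ with $e^{-ck}<1/3$. \qed

\section{Conclusion}

Hayou's theorem reduces to the finite-sample bound (\ref{power}) and the limit of the single sequence $\rho_p$. The same argument holds for any threshold, and for the smallest eigenvalue with any $\kappa>0$. The constant in the exponent depends only on $q$, and it cannot be chosen independently of $q$.

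\end{document}
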